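# Masking a Constant Fraction of Corruptions in Arbitrary Tensor Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for quantile-based solvers of a corrupted system $\mathcal A\mathcal X=\mathcal B$ require a well-conditioned operator, and for arbitrary operators and corruptions the problem is NP-hard. We show that the assumptions on the operator can be dropped when the corruption values have a density. The locations of the corruptions remain adversarial, and their magnitudes need not be bounded. For every complex tensor $\mathcal A$, a polynomial-time masking method tolerates a fraction of corrupted entries that depends neither on $\mathcal A$ nor on its dimensions. It masks at most an $\varepsilon$ fraction of the equations and fits the others to within eight times the noise level. A second method tolerates a constant fraction for every real tensor with roughly logarithmic oversampling. As consequences, we obtain exact recovery for almost every complex tensor with more row slices than column slices, and compressed sensing at linear sparsity for every complex full-spark matrix with proportional dimensions.

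## 1. Introduction

Multi-modal measurements often contain a few entries that are grossly wrong. We study this situation for the t-product system
$$\mathcal A\mathcal X=\mathcal B,\qquad \mathcal A\in\mathbb F^{m\times l\times n},\quad \mathcal X\in\mathbb F^{l\times p\times n},\quad \mathcal B\in\mathbb F^{m\times p\times n},$$
where $\mathbb F$ is $\mathbb R$ or $\mathbb C$ and a fraction $\beta$ of the entries of $\mathcal B$ is corrupted.

Castillo et al. [1] introduced two quantile-based Kaczmarz methods for this problem. QTRK avoids every row slice that contains a suspicious entry, so its guarantee depends on the fraction $\beta_{\rm row}$ of corrupted row slices. The masked variant mQTRK discards less, but it can mask exactly the information that it needs. The authors ask for a guarantee governed by $\beta$ rather than $\beta_{\rm row}$, and for an analysis that bounds the probability of bad trajectories. They also note that their theory is unlikely to cover systems that are not highly overdetermined.

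The corruptions in their experiments are drawn from distributions such as $\mathcal N(100,20)$, but their analysis makes no use of this randomness. We show that such randomness can replace the spectral assumptions on $\mathcal A$ altogether.

### 1.1. Contributions

Let $N=mpn$. Assume that the uncorrupted measurements have modulus at most one and noise level $\nu$. The corruption values are independent, with densities bounded by $\kappa$.

- **Complex systems (Theorem 1).** For every $\varepsilon$ there is $\beta_0(\varepsilon)>0$ with the following property. For every $\mathcal A$ and every set of locations with $\kappa\beta\le\beta_0(\varepsilon)$, Progressive Quantile Masking (PQM) masks at most $\varepsilon N$ equations and fits the rest with residual norm at most $8\nu\sqrt N$. It fails with probability at most $N^{-1/5}$.
- **Real systems (Theorem 2).** For Lipschitz densities, Spectral Masking gives a similar guarantee with probability $0.99$ when $\kappa\beta\le c\varepsilon^2$. It applies to every real $\mathcal A$ with $m\ge C_\varepsilon\, l\log N\log\log N$.
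- **Exact recovery (Section 5).** Without noise, both methods recover the solution exactly whenever the system stays injective after any $2\varepsilon N$ equations are erased. Conditioning affects only the required precision.

To our knowledge, these are the first polynomial-time guarantees that allow an arbitrary operator, adversarial locations and a constant corruption fraction at once.

The results have limitations. The methods solve convex subproblems, so they are not row-action methods. The constant $\beta_0(\varepsilon)$ is very small, and we report no experiments. We do not settle real entrywise corruptions at constant oversampling.

### 1.2. Organization

Section 2 gives notation and related work. Section 3 presents and analyzes PQM. Section 4 treats real systems, and Section 5 derives exact recovery.

## 2. Background and Related Work

### 2.1. Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We write $a_i$ for row $i$ of a matrix $A$, and $A_U$, $b_U$ for restrictions to a set $U$ of rows. Running times refer to real arithmetic with access to uniform random numbers.

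### 2.2. Tensor t-product Algebra

The t-product [2] is defined by $\mathrm{unfold}(\mathcal A\mathcal X)=\mathrm{bcirc}(\mathcal A)\,\mathrm{unfold}(\mathcal X)$. Here $\mathrm{unfold}$ stacks the frontal slices, and $\mathrm{bcirc}(\mathcal A)$ is the block-circulant matrix with first block column $\mathrm{unfold}(\mathcal A)$. The tensor system is therefore
$$Ax=b,\qquad A=I_p\otimes\mathrm{bcirc}(\mathcal A)\in\mathbb F^{N\times d},\qquad N=mpn,\quad d=lpn .$$
From now on a *row* is one scalar equation, that is, one entry of $\mathcal B$. Theorems 1 and 2 hold for any matrix $A$.

### 2.3. Kaczmarz Methods for Corrupted Systems

Quantile randomized Kaczmarz was introduced in [3] for random matrices. Steinerberger [4] gave a deterministic guarantee, which compares $\sigma_{\max}(A)$ with the smallest singular values of large row submatrices. The analysis in [1] follows his approach. Recent work treats subsampled quantiles [5] and dense noise [6], again under assumptions on the matrix. In the deterministic guarantees, the admissible $\beta$ tends to zero as the restricted conditioning deteriorates.

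### 2.4. Arbitrary Operators

Guruswami and Raghavendra [7] proved that, for any constants $\beta,\delta>0$, it is NP-hard to satisfy a $\delta$ fraction of a rational linear system in which a $1-\beta$ fraction can be satisfied. Some restriction on the corruptions is therefore needed.

Decoding by $\ell_1$ minimization [8] and regression with oblivious outliers [9] assume a restricted isometry or spreadness property. Arbitrary designs are treated in [10], but with random corruption locations. The closest result in spirit is that of Chandrasekaran, Meka and Stavropoulos [11]. They solve $k$-sparse regression for arbitrary designs when the support is random, using a number of measurements polynomial in $k$. We instead fix the support and randomize the values. This is a form of smoothed analysis [12] in which, unlike in [13], the matrix is not perturbed.

Several of our ingredients come from earlier work.

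- Limiting the information released by adaptive computations is a principle of adaptive data analysis [14].
- Our choice of row weights is a truncated form of Forster scaling [15], and our residuals are those of Huber regression [16].
- Lemma 6 derandomizes a determinantal sampling procedure; see [17].
- Section 4 combines localization and outlier removal, as in [18], with a spectral packing program like those used in robust mean estimation [19].

## 3. Progressive Quantile Masking

**Definition 1 (Corruption model).** We observe $b=b^\circ+e$, where
$$b^\circ=Ax_\star+\xi,\qquad \|b^\circ\|_\infty\le1,\qquad \|\xi\|\le\nu\sqrt N,\qquad 0<\nu\le1 .$$
The vector $e$ vanishes outside a set $S$ of size $k\le\beta N$. The entries $e_i$, $i\in S$, are independent and have densities on $\mathbb F$ bounded by $\kappa\ge1$. The densities and the objects $A,x_\star,\xi,S$ are arbitrary but fixed before $e$ is drawn. The algorithm knows $A$, $b$ and $\nu$.

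For example, an adversary may choose the locations and values, after which each value receives an independent Gaussian perturbation of variance $s^2$. Then $\kappa=\max(1,s^{-2})$ is admissible.

In this section $\mathbb F=\mathbb C$. A corrupted row is unlikely to agree closely with a prediction made independently of it. However, the mask depends on the data, so later predictions are not independent of the row. PQM controls this dependence by reading the binary digits of $b_i$ gradually, and only when row $i$ can be checked against other rows.

**Definition 2 (Redundancy).** Let $U$ be a set of rows and $v\in\mathbb R^U$, and put $W=\mathrm{diag}(2^{v_i})$. Let $P=P(U,v)$ be the orthogonal projection onto $\mathrm{range}(WA_U)^\perp$. The *redundancy* of row $i$ is $\pi_i(U,v)=P_{ii}$, which is one minus its leverage score. For $Z\subseteq U$, let $P^Z$ denote $P(U\setminus Z,v)$ padded with zeros.

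**Definition 3 (Clipped residual).** For $y\in\mathbb C^U$ and $\tau>0$, let $r_\tau(y)$ be the Euclidean projection of $y$ onto
$$\mathcal K_\tau=\{r\in\mathrm{range}(P):\|r\|_\infty\le\tau\}.$$
This is the clipped residual of the Huber regression of $y$ on $WA_U$.

**Definition 4 (Readings).** Choose independent uniform offsets $\theta_i$ in the unit square of $\mathbb C$. The *cell* of row $i$ at *depth* $u\in\mathbb Z_{\ge0}$ is the half-open square of the grid $\theta_i+2^{-u}\mathbb Z^2$ that contains $b_i$. A *reading* at depth $u$ is $2^u$ times a fresh uniform point of that cell. It differs from $2^ub_i$ by at most $\sqrt2$.

Fix $\varepsilon\in(0,1/2]$, and set $\gamma=\varepsilon/20$ and $D=\lfloor\log_2(1/\nu)\rfloor$. The *class* $j(u)$ of a depth $u$ is $1$ if $u<16$. Otherwise it is the integer $j$ with $2^{j+2}\le u<2^{j+3}$. Thus $2^{j(u)}\le u/4+2$. Define
$$\gamma_j=\frac{\gamma}{j^2},\qquad \delta_j=\frac{\gamma}{2^{j+1}},\qquad R_j=\frac{9j^3}{\gamma},\qquad q_j=\frac{\gamma_j\delta_j}{R_j},\qquad \tau_j=\frac{12}{q_j}.$$

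Let $u_*$ be the least integer $u\ge0$ such that $u\ge\log_2N$ or $u+2^{j(u)}\ge D$, and let $J=j(u_*)$. Each unmasked row has a current depth $u_i$. It is *finished* if $u_i\ge u_*$. Its *target* is
$$t_i=\begin{cases}u_i+2^{j(u_i)}&\text{if it is unfinished},\\ D&\text{if it is finished}.\end{cases}$$
In both cases $t_i\le D$. We write $U$ for the unmasked rows and $U_j$ for the unfinished ones of class $j$.

> **Algorithm 1: Progressive Quantile Masking (PQM)**
>
> 1. Set $U=\{i:|b_i|\le1\}$ and $u_i=0$ for all $i\in U$.
> 2. **Plan.** Set the depth of each finished row to $D$, and set $v=t$. For $j=1,\dots,J$:
>    - While some row has $v_i>u_i$ and $\pi_i(U,v)<\delta_{j(u_i)}$, decrease its $v_i$ by one.
>    - If $\sum_{i\in U_j}(v_i-u_i)\ge\gamma_j2^jN$, set $j_0=j$ and go to Step 3.
>    - Otherwise reset $v_i=u_i$ for all $i\in U_j$.
>
>    If the loop ends, go to Step 5.
> 3. **Test.** Take readings $y$ at the depths $v$, and let $P=P(U,v)$. For $j=j_0,\dots,J$:
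>    - Let $Z_j$ index the $\lfloor q_jN\rfloor$ entries of $r_{\tau_j}(y)$ of largest modulus (all entries, if there are fewer). Abort if an entry outside $Z_j$ has modulus $\tau_j$.
>    - Set $M_j=Z_j\cup\{i: v_i>u_i,\ j(u_i)\le j,\ P^{Z_j}_{ii}<\delta_j/2\}$.
> 4. Remove all these $M_j$ from $U$, set $u_i=v_i$, and return to Step 2.
> 5. Apply the final masking of Lemma 6. Return the set $M$ of all masked rows and a least-squares solution $\hat x$ of the remaining rows.

One pass through Steps 3 and 4 is a *round of type* $j_0$. Row $i$ *moves* in that round if $v_i>u_i$. By construction, a moving row has class at least $j_0$ and redundancy at least $\delta_{j(u_i)}$.

### 3.1. Analysis of PQM

Lemmas 1 and 2 show that there are few rounds and that they mask few rows. Lemma 3 shows that PQM does not abort while the unmasked corruptions have small weighted mass. Lemmas 4 and 5 control that mass, and Lemma 6 handles the rows that never finish.

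**Lemma 1 (Properties of Redundancy).**

(a) *We have $P^Z\preceq P$, and at most $|Z|/\alpha$ rows satisfy $P_{ii}-P^Z_{ii}>\alpha$. For a set $T=\{i_1,\dots,i_g\}$,*
$$\det P_{TT}=\prod_{a=1}^g P^{\{i_1,\dots,i_{a-1}\}}_{i_ai_a}.$$

(b) *For fixed $U$ there is a convex function $\Phi(v)$ with $\partial\Phi/\partial v_i=-\pi_i(U,v)$. Decreasing $v_i$ by one increases $\Phi$ by at most $3\pi_i(U,v)$.*

(c) *Let $G=WPW$, so that $z^*Gz=\min_x\|W(z-A_Ux)\|^2$. Let $G^-$ result from masking row $i$, and let $G^+$ result from increasing its weight by any amount. Then $\pi_iG^-+(1-\pi_i)G^+\preceq G$.*

*Proof.* (a) The matrix $P^Z$ projects onto the vectors in $\mathrm{range}(P)$ that vanish on $Z$. Hence $P-P^Z$ is a projection of trace at most $|Z|$. The determinant formula is Gram–Schmidt applied to the columns of $P$ indexed by $T$.

(b) The case $P=0$ is trivial. Otherwise choose $H$ with full row rank and kernel $\mathrm{range}(A_U)$. Then $G=H^*(HW^{-2}H^*)^{-1}H$. Set $\Phi(v)=\log_4\det(HW^{-2}H^*)$. By the Cauchy–Binet formula, $\Phi$ is a log-sum-exp of affine functions, so it is convex. The matrix determinant lemma gives the derivative. It also shows that a unit decrease adds $\log_4(1+3\pi_i)\le3\pi_i$.

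(c) Let $h$ be column $i$ of $G$ divided by $W_{ii}$. By the Sherman–Morrison formula, multiplying $W_{ii}^2$ by $\alpha$ adds
$$\frac{\alpha-1}{1+(\alpha-1)(1-\pi_i)}\,hh^*$$
to $G$. For $0<\pi_i<1$ this gives $G^-=G-hh^*/\pi_i$ and $G^+\preceq G+hh^*/(1-\pi_i)$, and the claim follows. If $\pi_i=0$, then $h=0$ and $G^+=G$. If $\pi_i=1$, use $G^-\preceq G$. ∎

**Lemma 2 (Planning).** *There are at most $R_j$ rounds of type at most $j$. All rounds together mask at most $6\gamma N$ rows. If Step 5 is reached, then*
$$\sum_{i\in U\text{ unfinished}}\pi_i(U,t)\le6\gamma N .$$

*Proof.* Class $j$ contains at most $8\cdot2^j$ depths, and a move from this class has length at most $2^j$. So the moves that one row makes from class $j$ have total length at most $9\cdot2^j$. There are therefore at most $9/\gamma_j$ rounds of type $j$. Summing gives the first claim.

A moving row of class at most $j$ has redundancy at least $\delta_j$. Lemma 1(a) then gives
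$$|M_j|\le q_jN(1+2/\delta_j)\le3\gamma_jN/R_j .$$
Test $j$ runs at most $R_j$ times, and $\sum_j\gamma_j\le2\gamma$. This gives the second claim.

Now consider the last execution of Step 2. A row of class $j$ undergoes at most $2^j$ unit decreases, each adding at most $3\delta_j$ to $\Phi$. All unit decreases together thus add at most $2\gamma N$. Since redundancies are at most one, resetting class $j$ adds at most $\gamma_j2^jN$.

Just after class $j$ is reset, we have $v\le t$, with $t_i-v_i=2^j$ on $U_j$. Convexity of $\Phi$ gives
$$2^j\sum_{i\in U_j}\pi_i(U,t)\le\Phi(v)-\Phi(t)\le2\gamma N+\sum_{j'\le j}\gamma_{j'}2^{j'}N .$$
Dividing by $2^j$ and summing over $j$ gives at most $2\gamma N+2N\sum_j\gamma_j\le6\gamma N$. ∎

Define the *mass* of the current state by
$$\mu=\sum_{i\in U}2^{t_i}|e_i| .$$

**Lemma 3 (Bounding the Quantile).** *Let $v\le t$ and $\|y-Wb_U\|_\infty\le\sqrt2$. Then*
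$$\|r_\tau(y)\|^2\le2\tau\mu+6N .$$
*In particular, if $\mu\le\gamma N$, then at most $q_jN$ entries of $r_{\tau_j}(y)$ have modulus at least $\tau_j/2$, and the round does not abort.*

*Proof.* Write $r=r_\tau(y)$. Since $0\in\mathcal K_\tau$, we have $\|r\|^2\le\mathrm{Re}\langle r,y\rangle$. The vector $r$ is orthogonal to $WA_Ux_\star$, and $\|W\xi_U\|\le2^D\nu\sqrt N\le\sqrt N$. Therefore
$$\|r\|^2\le\tau\mu+(1+\sqrt2)\sqrt N\,\|r\|\le\tau\mu+3N+\tfrac12\|r\|^2 .$$
This is the first claim. If $\mu\le\gamma N$ and $\tau=\tau_j$, it gives $\|r\|^2\le3\tau_jN$. Hence at most $12N/\tau_j=q_jN$ entries reach $\tau_j/2$. ∎

**Lemma 4 (Volume of Accepted Readings).** *Fix $P$, a set $T\subseteq U$, the coordinates of $y$ outside $T$, and $\Delta>0$. Let $\Omega$ be the set of $y_T\in\mathbb C^T$ for which some $Z\subseteq U$ satisfies*
$$|r_\tau(y)_i|<\tau\ \text{ for all } i\notin Z,\qquad \det P^Z_{TT}\ge\Delta .$$
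*Then $\mathrm{vol}(\Omega)\le(2\tau)^{2|T|}\Delta^{-2}$.*

*Proof.* The function
$$F(y)=\max_{r\in\mathcal K_\tau}\Big(\mathrm{Re}\langle r,y\rangle-\tfrac12\|r\|^2\Big)$$
is convex, and its gradient is the 1-Lipschitz map $r_\tau$.

Take a point of the open set $\Omega$, a corresponding $Z$, and $r=r_\tau(y)$. For every sufficiently small $z$, both $r\pm P^Zz$ lie in $\mathcal K_\tau$. Optimality of $r$ gives
$$P^Z(y-r)=0. \tag{1}$$
Using $r+P^Zz$ as a candidate in the definition of $F(y+z)$, we obtain
$$F(y+z)\ge F(y)+\mathrm{Re}\langle r,z\rangle+\tfrac12z^*P^Zz. \tag{2}$$

Let $f$ be $F$ as a function of $y_T\in\mathbb R^{2|T|}$. If $\nabla f$ took the same value at a point of $\Omega$ and at another point, then $f$ would be affine between them. This contradicts (2), so $\nabla f$ is injective on $\Omega$.

The map $\nabla f$ is differentiable almost everywhere. At such points of $\Omega$, (2) shows that its Jacobian determinant is at least $(\det P^Z_{TT})^2\ge\Delta^2$. Its image lies in a product of $|T|$ discs of radius $\tau$. The area formula for Lipschitz maps completes the proof. ∎

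Let $N_0=k$. For $1\le u\le u_*$, let $N_u$ count the corrupted rows that end some round unmasked and with depth at least $u$. The next lemma bounds $N_u$ along the entire adaptive trajectory.

**Lemma 5 (Survival of Corrupted Rows).** *Let $1\le u\le u_*$ and $j=j(u-1)$. Set*
$$\Lambda=(8\tau_j/\delta_j)^2,\qquad \psi_u=9\kappa\Lambda^{R_j}4^{-u}.$$
*For every $s>0$,*
$$\mathbb P(N_u\ge s)\le\Big(\frac{2k\psi_u}{s}\Big)^{g},\qquad g=\Big\lceil\frac{\delta_js}{10R_j}\Big\rceil .$$

*Proof.* Fix an ordered tuple $T$ of $g$ distinct corrupted rows. In a given round, let $T'$ consist of its members that move from a depth below $u$. If $T'\ne\emptyset$, the round has type at most $j$, so it includes test $j$. Call the round *good* if $T'=\emptyset$, or if the round does not abort and
$$\det P^{Z_j}_{T'T'}\ge(\delta_j/4)^{|T'|}.$$
Let $E_T$ be the event that all rounds are good and all members of $T$ are counted in $N_u$.

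*Step 1: $\mathbb P(E_T)\le\psi_u^g$.* Condition on the offsets and on the values outside $T$. For each $i\in T$, cover the unit disc by nine squares of the depth-zero grid. Consider a modified experiment in which these $b_i$ are independent, uniform on their nine squares, and exempt from the initial mask. The event $E_T$ requires $|b_i|\le1$ on $T$. Its true probability is therefore at most $(9\kappa)^g$ times its probability in the modified experiment.

In that experiment, condition on all past readings and on the cells at the current depths. The values $b_i$, $i\in T$, are then independent and uniform on their cells, and the next plan is determined. For $i\in T'$, the next reading $y_i$ is uniform on a square of area $4^{v_i-u_i}$, independently of all other readings. By Lemma 4, the round is good with conditional probability at most
$$\prod_{i\in T'}\Lambda\,4^{-(v_i-u_i)} .$$

Define a process that starts at $1$. In a good round multiply it by $\prod_{i\in T'}(4^{v_i-u_i}/\Lambda)$, and in any other round set it to zero. This is a nonnegative supermartingale. On $E_T$, each member gains depth at least $u$ in at most $R_j$ counted moves, so the final value is at least $(4^u\Lambda^{-R_j})^g$. Markov's inequality proves Step 1.

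*Step 2: if $N_u\ge s$, then $E_T$ holds for at least $(s/2)^g$ tuples.* Choose the members one at a time from the rows counted in $N_u$. Each such row has $P^{Z_j}_{ii}\ge\delta_j/2$ whenever it moves from a depth below $u$.

Suppose $a\le g-1$ members have been chosen, and exclude them from further choices. Also exclude a row if, in one of the rounds just described, deleting the chosen members in addition to $Z_j$ would bring its redundancy below $\delta_j/4$. By Lemmas 1(a) and 2, the number of excluded rows is at most
$$a+4aR_j/\delta_j\le5(g-1)R_j/\delta_j\le s/2 .$$
Thus at least $s/2$ choices remain at each step. The monotonicity and the determinant formula in Lemma 1(a) show that every resulting tuple satisfies $E_T$.

Taking the expected number of such tuples gives $(s/2)^g\,\mathbb P(N_u\ge s)\le k^g\psi_u^g$. ∎

**Lemma 6 (Final Masking).** *Suppose Step 5 is reached with $\mu\le\gamma N$. In polynomial time one can mask at most $13\gamma N$ further rows so that the remaining least-squares residual has norm at most $8\nu\sqrt N$.*

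*Proof.* Use the weights $2^{t_i}$, the exact data $y=Wb_U$, and $\tau=1/\gamma$. Lemma 3 gives $\|r\|^2\le8N$ for $r=r_\tau(y)$. So at most $32\gamma^2N\le\gamma N$ entries of $r$ reach $\tau/2$. Mask the set $Z$ of the $\lfloor\gamma N\rfloor$ largest entries. Identity (1) only requires $|r_i|<\tau$ outside $Z$. Hence the remaining rows satisfy
$$b^*Gb=\|P^Zy\|^2=\|P^Zr\|^2\le8N .$$

Now process the remaining unfinished rows one at a time. Each is either masked or has its weight raised to $2^D$. Choose the option that gives the smaller value of
$$\Psi=\#\{\text{rows masked in this pass}\}+\sum_{i\text{ awaiting processing}}\pi_i+\frac{3\gamma}4\,b^*Gb .$$
Initially $\Psi\le12\gamma N$, by Lemmas 1(a) and 2.

Suppose that row $i$ were masked with probability $\pi_i$ and raised otherwise. The first term would gain $\pi_i$ in expectation, and the sum would lose its term $\pi_i$. The other terms are nonnegative multiples of $b^*Gb$ and of diagonal entries of $G$, so they would not increase in expectation, by Lemma 1(c). Hence the better option does not increase $\Psi$.

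The pass therefore masks at most $12\gamma N$ rows and ends with $b^*Gb\le16N$. All remaining weights equal $2^D>1/(2\nu)$, which gives the claim. ∎

**Theorem 1 (PQM Guarantee).** *Let $A$ be any complex matrix, and let $b$ follow Definition 1. Suppose that $\varepsilon\in(0,1/2]$ and*
$$\kappa\beta\le\beta_0(\varepsilon):=\exp\big(-C\varepsilon^{-1}\log^4(2/\varepsilon)\big).$$
*With probability at least $1-N^{-1/5}$, PQM returns $M$ and $\hat x$ satisfying*
$$|M|\le\varepsilon N,\qquad \|(A\hat x-b)_{M^c}\|\le8\nu\sqrt N .$$

*Proof.* Put $s_u=\gamma N2^{-3u/2}/100$. Suppose first that $N_u<s_u$ for all $0\le u\le u_*$.

Every unmasked corruption has $|e_i|\le2$. An unfinished row at depth $u$ has target at most $5u/4+2$. For finished rows there are two cases. If $u_*\ge\log_2N$, then $s_{u_*}<1$ and no finished row is corrupted. Otherwise their target is $D\le5u_*/4+2$. Thus, at all times,
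$$\mu\le2\sum_{u\ge0}s_u2^{5u/4+2}=\frac{0.08\,\gamma N}{1-2^{-1/4}}\le\gamma N .$$
By Lemma 3, PQM does not abort. Step 1 masks at most $k\le\gamma N$ rows. Lemmas 2 and 6 then give $|M|\le20\gamma N=\varepsilon N$ and the residual bound.

It remains to bound the probability that some $N_u\ge s_u$. We have $N_0<s_0$ by hypothesis. The case $k=0$ is trivial, so assume $k\ge1$. Then $N\ge1/\beta_0(\varepsilon)$.

In Lemma 5 we have $j\le\log_2(u+2)$, and so
$$\log_2\Lambda^{R_j}\le C\gamma^{-1}j^3\big(j+\log(1/\gamma)\big)\le\frac u{10}+C\gamma^{-1}\log^4(1/\gamma).$$
If the constant in $\beta_0$ is large enough, it follows that
$$2k\psi_u/s_u\le\tfrac1{10}\,2^{-2u/5}.$$

The levels $u\ge\frac12\log_2N$ therefore contribute at most $\frac12N^{-1/5}$ to the failure probability. At each smaller level, the exponent in Lemma 5 is at least $c\gamma^3N^{1/4}/\log^2N$. This exceeds $\log_2N$ because $N\ge1/\beta_0(\varepsilon)$. Each such level contributes at most $N^{-3}$, and a union bound finishes the proof. ∎

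**Remark 1 (Running time).** PQM computes at most $JR_J+1=O(\varepsilon^{-1}(\log\log N)^4)$ clipped residuals. Each plan makes $O(N\log N)$ unit decreases. The clipped residuals are needed only to entrywise accuracy $\tau/8$, provided we abort when a computed entry outside $Z_j$ exceeds $3\tau/4$. Indeed, the margin in Lemma 3 still rules out an abort, and an accepted round still satisfies the hypothesis of Lemma 4. So PQM runs in time polynomial in $N$, $d$, $1/\varepsilon$ and $\log(1/\nu)$.

**Remark 2 (Real operators).** Let $\mathcal A$ be real, and suppose two column slices are corrupted at the same positions, as with two color channels of a pixel. If the pairs of values are independent with bounded joint densities, Theorem 1 applies after the two slices are combined into one complex slice.

## 4. Masking over the Reals

A complex corruption survives to depth $u$ with probability about $4^{-u}$ and then carries weight $2^u$. Theorem 1 rests on the decay of this product. A real corruption survives with probability about $2^{-u}$, so the product does not decay and another idea is needed.

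Corruptions that agree with an estimate $x$ are close to the vector $A(x-x_\star)$, which lies in the range of $A$. A finer test exposes a random part of their support. We use the exposed part to find most of the rest.

**Definition 5 (Spectral closure).** Set $\lambda=2^{-8}$. For a set $V$ of rows, take a matrix whose columns are an orthonormal basis of $\mathrm{range}(A_V)$, and denote its rows by $f_i^\top$. Given $Z\subseteq V$, maximize
$$\sum_{i\in Z}w_i+\log\det Q(w),\qquad Q(w)=\lambda I-\sum_{i\in Z}w_if_if_i^\top,$$
over $w\in[0,1]^Z$ with $Q(w)\succ0$. The optimal matrix $Q$ is unique, by strict concavity of $\log\det$. Define
$$\omega_i=f_i^\top Q^{-1}f_i,\qquad \mathcal N_V(Z)=\{i\in V:\omega_i>1/4\}.$$

Fix a failure probability $\eta\in(0,1/2]$, and let $\alpha=c_0\varepsilon\eta$ for a small absolute constant $c_0$. Let $\rho_*$ be the least integer power of two that is at least $\min\{4,\max(\nu/\alpha,1/N)\}$. Set
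$$\rho_t=\max\big(4\cdot2^{-t(t+1)/2},\rho_*\big),$$
and let $K$ be the first $t\ge0$ with $\rho_t=\rho_*$. Then $\rho_0=4$, and $2^{-t}\le\rho_t/\rho_{t-1}\le1/2$ for $1\le t\le K$. Also $K^2\le C\log N$ for $N\ge3$.

> **Algorithm 2: Spectral Masking**
>
> 1. Set $x_0=0$ and $U_0=\{i:|b_i|\le4\}$.
> 2. For $t=1,\dots,K$, as long as unmasked rows remain:
>    - Draw $s=\lceil\alpha N/K\rceil$ rows independently and uniformly from $U_{t-1}$. Let $x_t$ minimize $\sum|b_i-a_ix|$ over this sample.
>    - Let $V_t$ be $U_{t-1}$ with the sampled rows removed.
>    - Let $Z_t$ consist of the $i\in V_t$ with $|b_i-a_ix_t|>\rho_t$ or $|a_i(x_t-x_{t-1})|>\rho_{t-1}/2$.
>    - Set $U_t=V_t\setminus(Z_t\cup\mathcal N_{V_t}(Z_t))$.
> 3. Return the set $M$ of all removed rows and a least-squares solution $\hat x$ of the remaining rows.

### 4.1. Analysis of Spectral Masking

**Lemma 7 (Spectral Closure).** *We have $|\mathcal N_V(Z)|\le4(d+|Z|)/\lambda$. Moreover, let $Z^\circ=\{i\in Z:i\notin\mathcal N_V(Z\setminus\{i\})\}$. Then every $h\in\mathrm{range}(A_V)$ satisfies*
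$$\|h_{Z^\circ}\|^2\le\lambda\|h\|^2 .$$

*Proof.* At an optimum, $w_i>0$ implies $\omega_i\le1$. Taking the trace of $Q^{-1}Q$ gives
$$\lambda\sum_{i\in V}\omega_i=\lambda\,\mathrm{tr}\,Q^{-1}=\mathrm{rank}(A_V)+\sum_{i\in Z}w_i\omega_i\le d+|Z| .$$
This proves the first claim.

Fix $i\in Z^\circ$. For $a\in[0,2]$, let $\varphi(a)$ be the optimal value when $w_i$ is fixed at $a$ and the other weights range over $[0,1]$. This function is concave. Keep the optimal weights for $Z\setminus\{i\}$, at which $\omega_i\le1/4$, and set $w_i=2$. This shows that
$$\varphi(2)\ge\varphi(0)+2+\log(1/2)>\varphi(0)+1 .$$
On the other hand $\varphi(1)\le\varphi(0)+1$, since setting $w_i=0$ cannot decrease $\det Q$. Thus $\varphi(2)>\varphi(1)$, and concavity makes $\varphi$ strictly increasing on $[0,1]$.

Every optimizer for $Z$ therefore has $w_i=1$ on $Z^\circ$. Hence $\sum_{i\in Z^\circ}f_if_i^\top\preceq\lambda I$, which is the second claim. ∎

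**Lemma 8 (Decay of Unmasked Corruptions).** *Suppose the densities in Definition 1 are also $\kappa$-Lipschitz, and $\kappa\beta\le1$. For $0\le t\le K$,*
$$\mathbb E|S\cap U_t|\le2\kappa\rho_tk,\qquad \mathbb E\|e_{U_t}\|_1\le C\sqrt{\kappa\beta}\;4^{-t}\rho_tN .$$

*Proof.* Fix $i\in S$. Condition on the other corruptions and on the random numbers used for sampling. Write $I_t=[a_ix_t-\rho_t,\,a_ix_t+\rho_t]$.

While row $i$ is unmasked, the run depends on $b_i$ only through the fact that it has passed its tests. Moreover, $|a_i(x_t-x_{t-1})|\le\rho_{t-1}/2$ implies $I_t\subseteq I_{t-1}$. Induction on $t$ now gives two facts.

- The set of values $b_i$ for which $i\in V_t$ is empty or equals $I_{t-1}$. On this set $x_{t-1}$, $x_t$, $V_t$ and $Z_t\setminus\{i\}$ are constant.
- The set of values for which $i\in U_t$ is empty or equals $I_t$. If it is nonempty, then $i\notin\mathcal N_{V_t}(Z_t\setminus\{i\})$. In that case every $b_i\in I_{t-1}\setminus I_t$ gives $i\in Z_t^\circ$.

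The second fact gives $\mathbb P(i\in U_t)\le2\kappa\rho_t$, which is the first claim.

The density of $b_i$ varies by at most $2\kappa\rho_{t-1}$ on $I_{t-1}$. When $I_t\subseteq I_{t-1}$, the set $I_{t-1}\setminus I_t$ has length at least $\rho_{t-1}$. Therefore
$$\mathbb P(b_i\in I_t)\le\frac{2\rho_t}{\rho_{t-1}}\,\mathbb P(b_i\in I_{t-1}\setminus I_t)+4\kappa\rho_t\rho_{t-1}. \tag{3}$$

Let $z=Ax_{t-1}-b^\circ$. On $U_{t-1}$ we have $|z_i-e_i|\le\rho_{t-1}$ and $|z_i|\le9$. By the first fact, $z_i$ is constant as $b_i$ ranges over $I_{t-1}$. Multiply (3) by $z_i^2$, apply the second fact, remove the conditioning and sum over $S$. Since $\kappa k\le N$, this yields
$$\mathbb E\|z_{S\cap U_t}\|^2\le\frac{2\rho_t}{\rho_{t-1}}\,\mathbb E\|z_{Z_t^\circ}\|^2+C\rho_t\rho_{t-1}N .$$

The vector $z+\xi=A(x_{t-1}-x_\star)$ lies in the range of $A$, and $\nu\le\rho_{t-1}$. Lemma 7 gives
$$\|z_{Z_t^\circ}\|^2\le2\lambda\|(z+\xi)_{V_t}\|^2+2\|\xi\|^2\le4\lambda\|e_{U_{t-1}}\|^2+C\rho_{t-1}^2N .$$
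We also have $\|e_{U_t}\|^2\le2\|z_{S\cap U_t}\|^2+2\rho_{t-1}^2|S\cap U_t|$.

Set $E_t=\mathbb E\|e_{U_t}\|^2/(\rho_tN)$. The last three inequalities and the first claim give
$$E_t\le16\lambda E_{t-1}+C\rho_{t-1}\le\tfrac1{16}E_{t-1}+C2^{-t(t-1)/2}.$$
Since $E_0\le C$, it follows that $E_t\le C16^{-t}$. Finally, Cauchy–Schwarz gives
$$\mathbb E\|e_{U_t}\|_1\le\big(\mathbb E|S\cap U_t|\cdot\mathbb E\|e_{U_t}\|^2\big)^{1/2},$$
and the second claim follows. ∎

We use the Vapnik–Chervonenkis relative deviation inequality [20, Theorem 5.1] in the following form. Let $\mathsf P_s$ be the empirical measure of $s$ independent draws from $\mathsf P$. Suppose a family of sets induces at most $\Pi$ subsets on any $2s$ points. With probability at least $1-\delta$, every set $B$ in the family satisfies
$$\mathsf P(B)\le2\mathsf P_s(B)+4\log(4\Pi/\delta)/s. \tag{4}$$

**Theorem 2 (Spectral Masking Guarantee).** *Let $A$ be any real matrix with $N\ge3$ rows, and let $b$ follow Definition 1 with $\kappa$-Lipschitz densities. Let $\varepsilon,\eta\in(0,1/2]$ and $\alpha=c_0\varepsilon\eta$. Suppose that*
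$$\kappa\beta\le\alpha^2,\qquad \frac Nd\ge C\alpha^{-2}\log N\cdot\log\frac{\log N}{\alpha}.$$
*With probability at least $1-\eta$, Algorithm 2 returns $M$ and $\hat x$ satisfying*
$$|M|\le\varepsilon N,\qquad \|(A\hat x-b)_{M^c}\|\le2\alpha^{-1}\nu\sqrt N .$$
*For a tensor system, $N/d=m/l$.*

*Proof.* Let $n_t$ count the rows $i\in U_{t-1}$ with $|a_ix_t-b_i^\circ|>\rho_t/4$. Set $n_0=0$, which is consistent with $\|b^\circ\|_\infty\le\rho_0/4$. Every uncorrupted row in $Z_t$ is counted by $n_t$ or by $n_{t-1}$.

Comparing $x_t$ with $x_\star$ on the sample gives
$$\sum_{\rm sample}|a_ix_t-b_i^\circ|\le\sum_{\rm sample}\big(|\xi_i|+2|e_i|\big). \tag{5}$$
On any $2s$ rows, the sets $\{i:|a_ix-b_i^\circ|>\rho_t/4\}$ are determined by the faces of an arrangement of $4s$ hyperplanes in $\mathbb R^d$. The hypothesis gives $s\ge d$, so we may take $\Pi=(Cs/d)^d$ in (4).

Put $\phi=(d/s)\log(3s/d)$. Apply Markov's inequality to (5), integrate (4) over $\delta$, and use Lemma 8. We obtain
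$$\mathbb En_t\le C\,\frac{\mathbb E\|e_{U_{t-1}}\|_1+\nu N}{\rho_t}+C\phi N\le CN\Big(\sqrt{\kappa\beta}\,2^{-t}+\frac\nu{\rho_t}+\phi\Big).$$

We have $\sum_{t=1}^K\nu/\rho_t\le2\alpha$. Since $K^2\le C\log N$, the oversampling hypothesis gives $K\phi\le C\alpha$ and $K(s+d)\le C\alpha N$. The sets $Z_t$ are disjoint, so $\sum_t|Z_t|\le k+2\sum_tn_t$. Lemma 7 now yields
$$\mathbb E|M|\le C\Big(k+K(s+d)+\sum_t\mathbb En_t\Big)\le C\alpha N .$$
For small $c_0$, Markov's inequality gives $\mathbb P(|M|>\varepsilon N)\le\eta/2$.

Every remaining row satisfies $|b_i-a_ix_K|\le\rho_*$. If $\nu/\alpha\ge1/N$, then $\rho_*\le2\nu/\alpha$, and the residual bound follows. Otherwise $\rho_*\le2/N$. By Lemma 8, a corrupted row then remains with probability at most $4\kappa\beta\le\eta/2$. If none remains, the residual is at most $\|\xi\|\le\nu\sqrt N$. ∎

Algorithm 2 solves $O(\sqrt{\log N})$ linear programs and as many log-determinant programs. The scores $\omega_i$ need only be approximated. The proofs remain valid for any deterministic rule that includes all rows with $\omega_i>1/4$ and none with $\omega_i\le1/8$.

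## 5. Application to Exact Recovery

Column slices decouple, and an adversary can destroy one of them while keeping the overall fraction $\beta$ small. We therefore state recovery for one column slice at a time, taking $p=1$. Define
$$\sigma_\varepsilon(A)=\min_{|Z|\le2\varepsilon N}\ \min_{\|x\|=1}\|A_{Z^c}x\| .$$

**Corollary 1 (Recovery of the Solution).** *Assume the hypotheses of Theorem 1 with $\Gamma=8$, or those of Theorem 2 with $\Gamma=2/\alpha$. Suppose that $\sigma_\varepsilon(A)>0$. With the probability stated there,*
$$\|\hat x-x_\star\|\le(\Gamma+1)\,\nu\sqrt N/\sigma_\varepsilon(A).$$
*If $\xi=0$ and the method is run with*
$$\nu<\frac{N^{-5/2}}{\Gamma\,(1+\|A\|/\sigma_\varepsilon(A))},$$
*then $\hat x=x_\star$, outside a further event of probability at most $1/N$.*

*Proof.* We have $|M\cup S|\le2\varepsilon N$. Outside this set, $A(\hat x-x_\star)$ has norm at most $\Gamma\nu\sqrt N+\|\xi\|$. This proves the first claim.

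If $\xi=0$, any $i\in S\setminus M$ would satisfy
$$|e_i|\le|b_i-a_i\hat x|+\|A\|\,\|\hat x-x_\star\|<N^{-2}.$$
By the density bound, some corruption is this small with probability at most $1/N$. Otherwise $S\subseteq M$, and the remaining system has the unique solution $x_\star$. ∎

The hypothesis $\sigma_\varepsilon(A)>0$ holds for generic tensors, even barely overdetermined ones.

**Lemma 9 (Generic Tensors).** *Let $m>l$. For almost every $\mathcal A\in\mathbb F^{m\times l\times n}$, any $ln$ rows of $\mathrm{bcirc}(\mathcal A)$ are linearly independent.*

*Proof.* Each maximal minor is a polynomial in the entries of $\mathcal A$. It suffices to make each one nonzero for some complex tensor. Suppose the minor uses $n_i\le n$ rows from row slice $i$. Split $\{0,\dots,ln-1\}$ into consecutive intervals $L_i$ of lengths $n_i$.

Apply the discrete Fourier transform along the tubes. Label the transformed unknowns by $z\in\{0,\dots,ln-1\}$, where $z$ has frequency $z\bmod n$ and coordinate $\lfloor z/n\rfloor$. Give row slice $i$ the Fourier coefficient $1$ at each $z\in L_i$, and $0$ elsewhere.

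In these unknowns the selected rows form a block-diagonal matrix. Up to scaling, block $i$ is $(\zeta^{hz})$, where $\zeta$ is a primitive $n$th root of unity, $h$ ranges over $n_i$ distinct positions, and $z\in L_i$. Each block is a row-scaled Vandermonde matrix with distinct nodes, so it is invertible. ∎

Take $\varepsilon=(1-l/m)/2$. Then, for almost every complex tensor with $m\ge l+1$, PQM exactly corrects a fraction of each column slice that depends only on $l/m$ and $\kappa$. This includes corruption patterns with $\beta_{\rm row}=1$.

**Corollary 2 (Sparse Recovery at Linear Sparsity).** *Let $H$ be a complex matrix with $N$ columns, any $\lfloor2\varepsilon N\rfloor$ of which are independent. Let $e$ have any fixed support of size at most $\beta_0(\varepsilon)N/\kappa$. Suppose its nonzero entries are independent, lie in the unit disc, and have densities bounded by $\kappa\ge1$. Then $e$ can be recovered exactly from $He$ with probability at least $1-2N^{-1/5}$. The time is polynomial in the dimensions of $H$ and in $\log(1/\sigma_\varepsilon(A))$, where the columns of $A$ are an orthonormal basis of $\ker H$.*

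*Proof.* We may assume $\ker H\neq\{0\}$. The hypothesis on $H$ gives $\sigma_\varepsilon(A)>0$. Compute any $b$ with $Hb=He$, and run PQM on it with no initial mask and with $\nu$ as in Corollary 1.

Because the offsets are uniform, the joint law of the reading errors at all depths does not depend on $b$. Clipped residuals and least-squares residuals are unchanged when a vector in the weighted range of $A$ is added to the data. Hence, given $e$, the pair $(M,\,b-A\hat x)$ has the same law as in a run on the input $e$. That input satisfies Definition 1 with $x_\star=0$ and $\xi=0$, and its initial mask is empty. Corollary 1 therefore gives $b-A\hat x=e$ with the stated probability. ∎

## 6. Conclusion

When corruption values have bounded densities, masking can remove a constant fraction of them with no spectral assumption on the operator. Over $\mathbb C$ this holds for every tensor, at any oversampling, with a constant-factor loss in the noise level. Over $\mathbb R$ we proved it for Lipschitz densities and every tensor with $m/l\gtrsim\log N\log\log N$.

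Three questions remain. Can the oversampling in the real case be made constant? Can $\beta_0(\varepsilon)$ be made polynomial in $\varepsilon$? Can the convex subproblems be replaced by Kaczmarz steps while keeping guarantees that are independent of conditioning?
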